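# A CONVERSE TO PROBABILISTIC BRANCH AND BOUND: SHORT COMPARISON-BASED QUANTILE INTERVALS YIELD LEVEL SET APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic branch and bound shortens a confidence interval for a quantile by approximating the corresponding level set. We prove a converse for deterministic objectives. Consider any procedure that samples uniformly from adaptively chosen regions, uses values only through comparisons, and has 95% coverage for every measurable function. Suppose it takes at most $N$ points, from regions whose reciprocal volumes sum to at most $\Lambda$. It can be converted into a method that uses $O(\Lambda^2w\ln\Lambda)$ uniform points and approximates the level set to volume $O(\min\{\Lambda w^2,w\sqrt N\})$, on every tie-free function where the interval is accurate to volume $w\ge1/\Lambda$. Consequently, if the best level set error on a class of tie-free functions decays with exponent $\gamma\le1$ in the number of uniform points, then the best interval exponent in $\Lambda$, capped at 1, lies between $(1+\gamma)/2$ and $(1+2\gamma)/(2+\gamma)$. For the median, we construct examples attaining both ends for every $0<\gamma<1$.

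## 1 INTRODUCTION

Two questions arise when a black-box objective is explored for a family of good solutions: which value separates the best $\delta$ fraction of solutions from the rest, and where those solutions lie. The first asks for one number and the second for a set, so the first appears much easier. Order statistics answer it with no assumptions on the objective, to within a volume of order $N^{-1/2}$ after $N$ evaluations.

Huang and Zabinsky (2013), extending probabilistic branch and bound (PBnB) of Zabinsky et al. (2011), coupled the two questions. Their algorithm prunes and maintains subregions, relocates the quantile to the undecided region, and takes order statistics there. Its interval shrinks as the level set becomes known. This raises the question of whether an assumption-free procedure could obtain an equally short interval without being able to locate the level set.

Earlier lower bounds concern particular function classes. Bachoc, Cesari, and Gerchinovitz (2021) treated level sets of Hölder functions, and Gu and Rey (2024) treated quantiles of Lipschitz functions. Balakrishnan, Kennedy, and Wasserman (2023) bounded the error of functional estimation over neighborhoods of a pilot estimate. In the other direction, using a fitted set or predictor to improve an estimate is well established; see Baldin and Reiß (2016) and Angelopoulos et al. (2023). The closest reductions we know are those of Vadhan (2017) and Kothari and Livni (2018), who turned tests for purely random labels into learners. The latter obtain a learner with $O(m^3/\varepsilon^2)$ samples from a test with $m$ samples. We follow their outline, a hybrid argument followed by boosting. Our hypothesis is different, our procedures may sample adaptively, and the exponents we obtain are exact.

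For deterministic, tie-free objectives and the comparison-based procedures of Section 2, we prove the following.

- Every valid interval can be converted into a level set approximation, with no assumption on the class of objectives (Theorem 6).
- The order statistic rate in the sampling effort can be beaten on a class exactly when its level sets form a totally bounded family (Corollary 7).
- Applying relocation to a rate-optimal level set approximation loses at most $5/2-\sqrt6\approx0.0505$ in the exponent of the interval. For the median, this loss occurs on some class (Corollary 8 and Theorem 10).

The conversion has an unavoidable polynomial cost. For the median, a constant-factor improvement on order statistics with $N$ points can occur on a class whose level sets require order $N^{3/2}$ points (Theorem 9).

Section 2 defines the procedures and the conversion. Section 3 analyzes them, Section 4 gives the examples, and Section 5 concludes.

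## 2 Level Set Extraction from Confidence Intervals

Let $S=[0,1)^d$, let $v$ denote volume, and fix $0<\delta<1$. For measurable $f:S\to\mathbb R$, write
$$F_f(y)=v\{f\le y\},\qquad y_f=\min\{y:F_f(y)\ge\delta\},\qquad L_f=\{f\le y_f\}.$$
We call $f$ *tie-free* if $F_f$ is continuous, in which case $v(L_f)=\delta$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

A *procedure* starts from a random seed. At step $i$ it chooses a region $A_i$ of positive volume, measurably in the seed and its observations, and receives a uniform point $X_i\in A_i$. It observes $X_i$ and whether $f(X_i)$ is below, equal to, or above each earlier value. On stopping, it names endpoints $\ell$ and $u$ among the sampled values and $\pm\infty$. It has *budget* $(N,\Lambda)$, where $N\le\Lambda$, if every possible run has at most $N$ steps and
$$\sum_i 1/v(A_i)\le\Lambda .$$
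We call $\Lambda$ the *effort*. It bounds the expected number of uniform proposals needed to generate the points by rejection.

Any fixed number of iterations of noise-free PBnB has this form. For example, $J$ subregions of volume $s$ can be filled with $n$ points each by sampling from the union of the unfilled ones, with effort at most $(n/s)(1+\ln J)$.

A procedure is *valid* if $P(\ell\le y_g\le u)\ge0.95$ for every measurable objective $g$. It has *accuracy* $w$ at a tie-free $f$ if
$$P\big(F_f(\ell)\ge\delta-w,\ F_f(u)\le\delta+w\big)\ge0.95 .$$
An *approximation method* observes $n$ independent uniform points and their comparisons, may randomize, and returns a set $\hat L$. It has *error* $\varepsilon$ at $f$ if $P(v(\hat L\triangle L_f)\le\varepsilon)\ge2/3$. Accuracy or error on a class means at every member. We count evaluations and do not restrict computation.

We now fix a valid procedure with budget $(N,\Lambda)$, where $\Lambda\ge2$, and a number $w\in[1/\Lambda,1]$. The conversion inserts forged values into samples and records which ones the procedure reacts to. Its parameters are
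$$T=100\Lambda,\qquad m=Tw,\qquad \varepsilon=4\cdot10^4\min\{Tw^2,w\sqrt N\},\qquad \rho=2w/\varepsilon,$$
$$\eta=10^{-5}/m,\qquad B=C_1\ln\Lambda,\qquad R=2\lceil B/\eta\rceil,\qquad K=\lceil2TR\rceil,$$
where $C_1$ is a large absolute constant. Note that $\varepsilon\ge4w$, so $\rho\le1/2$.

A *stream* is a finite set $\xi$ of triples $(t,x,y)\in[0,T]\times S\times\mathbb R$ with distinct times and locations. To run the procedure on it, scan it in time order and answer each request with the next point located in the requested region. The run aborts if the stream is exhausted. A *true stream* has Poisson times, uniform locations, and values $f(x)$. At rate 1 it reproduces the procedure unless the run aborts. The total waiting time has mean at most $\Lambda$, so an abort has probability at most $0.01$.

Given a threshold $\hat y$, let $\varphi$ be the indicator that the run finishes with $\ell\ge\hat y$. Let $\Phi(\xi)$ be the mean of $\varphi$, over the seed and over keeping each point of $\xi$ independently with probability $1/2$. The *influence* of value $y$ at location $x$ is
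$$\Delta_\xi(x,y)=\frac1T\int_0^T\big|\Phi(\xi\cup\{(t,x,y)\})-\Phi(\xi)\big|\,dt\ \le\ \frac12 .$$
It depends on $y$ only through its comparisons with $\hat y$ and the values in $\xi$.

### Level Set Extraction (LSE)

**Step 0.** Initialize: Run the procedure on a true stream of rate 1, and let $\hat y$ be its lower endpoint. Return $\emptyset$ if the run aborts or $\hat y$ is infinite. Write $H=\{f\ge\hat y\}$. Evaluate $K$ uniform pilot points. Let $\zeta_1<\zeta_2<\cdots$ be their values below $\hat y$, and let $\zeta_0=-\infty$. For each index $k$ and $0<\theta<1$, introduce a forged value $y_k(\theta)$, ranked immediately above $\zeta_k$ and strictly increasing in $\theta$. Set $W_1(x,k)=\varepsilon/(K+1)$ and $j=1$.

**Step 1.** Sample and Forge: Put
$$W_j(x)=\sum_kW_j(x,k),\qquad P_j(x,k)=\frac{W_j(x,k)}{1+W_j(x)},\qquad a_j(x)=\sum_kP_j(x,k).$$
Draw a true stream of rate 2. Independently, give each point located at $x\in H$ the index $k$ with probability $\rho P_j(x,k)$, and no index with the remaining probability. Give each indexed point a uniform switch time $\tau\in(0,1)$. Form $\Xi_\theta$ by changing the value of each indexed point with $\tau\le\theta$ to $y_k(\tau)$.

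**Step 2.** Measure Influence: Draw $\theta$ uniformly from $(0,1)$, and set $\Delta_j(x,k)=\Delta_{\Xi_\theta}(x,y_k(\theta))$ for all $x$ and $k$.

**Step 3.** Monitor: Evaluate a Poisson$(1/\varepsilon)$ number of uniform points. Mark each one located at $x\in H$ with probability $a_j(x)$. Set $\chi_j=1$ if none is marked, and $\chi_j=0$ otherwise.

**Step 4.** Update: Set $W_{j+1}(x,k)=W_j(x,k)(1-\Delta_j(x,k))(1+\eta\chi_j)$.

**Step 5.** Stopping Condition: If $j<R$, increase $j$ and return to Step 1. Otherwise, draw $J$ uniformly from $\{R/2+1,\dots,R\}$ and return $\hat L=\{x:W_J(x)\ge1\}$.

LSE needs only comparisons among sampled points. In the analysis we may treat the forged values as real numbers, by applying to $f$ and $\hat y$ a strictly increasing map that leaves an unused interval immediately above each $\zeta_k$. This changes no comparison.

Step 4 is a multiplicative weights update (Freund and Schapire 1997). Step 3 controls the total weight, in the spirit of the projections of Barak, Hardt, and Kale (2009).

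## 3 Performance Analysis

We first go from level sets to intervals. Theorem 1 is a standard test inversion, and Theorem 2 uses it to relocate the quantile without assuming that earlier decisions were correct. We then go in the opposite direction. Theorem 3 shows that true values have little influence, while Theorems 4 and 5 show that forged values have substantial influence in a single iteration. Theorem 6, the main result, combines all iterations. Corollaries 7 and 8 apply it to arbitrary classes.

**Theorem 1** Let $a,c_1,\dots,c_4$ be constants such that, for every $g$ and $y$,
$$F_g(y)\le a+\sum_sc_sp_s(y),\tag{1}$$
where $p_s(y)\ge0$ depends on $g$. Let $\hat p_s(y)\ge0$ be unbiased for $p_s(y)$, with variance at most $p_s(y)/n_s$. Suppose $c_s\hat p_s$ is a nondecreasing right-continuous step function that jumps only at sampled values. Then there is an endpoint $\ell$, computed from the $\hat p_s$, with $P(\ell\le y_g)\ge0.99$ for every $g$. Moreover, $P(\ell\ge y')\ge0.99$ at $f$ whenever $F_f(y')=\delta-w$, equality holds in (1) at $y'$, and
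$$w>C\sum_s|c_s|\left(\sqrt{p_s(y')/n_s}+1/n_s\right).\tag{2}$$

*Proof.* Put $r_s=20/\sqrt{n_s}$. At any fixed $y$, Chebyshev's inequality gives $|\sqrt{\hat p_s}-\sqrt{p_s}|\le r_s$ for all $s$, with probability at least $0.99$. Let $\bar p_s=(\sqrt{\hat p_s}+r_s)^2$ if $c_s>0$, and $\bar p_s=(\sqrt{\hat p_s}-r_s)_+^2$ otherwise. The function $\bar F=a+\sum c_s\bar p_s$ is nondecreasing. Set $\ell=\inf\{y:\bar F(y)\ge\delta\}$.

On the Chebyshev event at $y_g$, we have $\bar F(y_g)\ge F_g(y_g)\ge\delta$. On the event at $y'$,
$$\bar F(y')\le\delta-w+\sum_s|c_s|\big(4r_s\sqrt{p_s(y')}+4r_s^2\big)<\delta.\qquad\square$$

In every application, the upper endpoint comes from the same construction for $-g$ and $1-\delta$, using the same points. Both endpoints are then correct with probability at least $0.98$, and likewise accurate. The lower accuracy requirement is vacuous when $w\ge\delta$.

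**Theorem 2** Partition $S$ into maintained, pruned and undecided sets $\Sigma^M,\Sigma^P,\Sigma^U$. Take $N_1$ uniform points in $\Sigma^U$, omitted if it is empty, and $N_2$ uniform points in $S$. These give a valid interval. At every tie-free $f$ with $v(\Sigma^M\setminus L_f)+v(\Sigma^P\cap L_f)\le\beta$, its accuracy is
$$C\left(v(\Sigma^U)/\sqrt{N_1}+\sqrt{\beta/N_2}+1/N_2\right).$$

*Proof.* We have $F_g=v(\Sigma^M)+v(\Sigma^U)p_1+p_2-p_3$, where
$$p_1=P(g(X)\le y\mid X\in\Sigma^U),\quad p_2=v(\Sigma^P\cap\{g\le y\}),\quad p_3=v(\Sigma^M\cap\{g>y\}).$$
Estimate each by its sample proportion. At $y'$ we have $p_2\le\beta$ and $p_3\le\beta+w$. Since $C\sqrt{w/N_2}\le w/2+C^2/(2N_2)$, condition (2) holds for the stated accuracy. $\square$

For a probability kernel $\mu(dy\mid x)$, a *$\mu$-stream* is a Poisson process with intensity $2\,dt\,dx\,\mu(dy\mid x)$. We use the Mecke formula (Last and Penrose 2017, Chapter 4): for a Poisson process $\Xi$ with finite diffuse intensity $\nu$ and measurable $G\ge0$,
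$$E\sum_{z\in\Xi}G(z,\Xi\setminus\{z\})=\int E\,G(z,\Xi)\,\nu(dz).$$

The first bound below is a form of the stability of bagging (Soloff, Barber, and Willett 2024). The second uses the decision tree argument of O'Donnell and Servedio (2007).

**Theorem 3** If $\Xi$ is a $\mu$-stream and $\mu(\{f(x)\}\mid x)\ge1/2$ for all $x$, then
$$\int_SE\,\Delta_\Xi(x,f(x))^2\,dx\le\frac1T,\qquad\int_SE\,\Delta_\Xi(x,f(x))\,dx\le\frac{\sqrt{2N}}T .$$

*Proof.* Fix a stream $\xi$. Let $\sigma_z=1$ if the point $z$ is kept and $\sigma_z=-1$ otherwise. Then
$$D_z:=\Phi(\xi)-\Phi(\xi\setminus\{z\})=E[\varphi\sigma_z].$$
The signs are orthonormal, so Bessel's inequality gives $\sum_zD_z^2\le1$.

Let $I_z$ indicate that, when the scan reaches the time of $z$, the procedure is still running and its requested region contains the location of $z$. This indicator depends only on the seed and earlier signs. When $I_z=0$, changing $\sigma_z$ does not change $\varphi$. Hence $D_z=E[\varphi I_z\sigma_z]$.

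The variables $I_z\sigma_z$ are orthogonal. Also $\sum_zEI_z\le2N$, because $z$ is given to the procedure exactly when $I_z=\sigma_z=1$. By the Cauchy–Schwarz inequality,
$$\sum_z|D_z|=E\Big[\varphi\sum_z\operatorname{sign}(D_z)I_z\sigma_z\Big]\le\sqrt{2N}.$$

Now apply the Mecke formula to both sums. The intensity of $\Xi$ dominates $dt\,dx$ on the graph of $f$. This gives the second bound directly, and the first after Jensen's inequality in $t$. $\square$

**Theorem 4** If $\Xi$ is a $\mu$-stream and $\int_S\mu((-\infty,\hat y)\mid x)\,dx>\delta$, then $E\Phi(\Xi)\le0.05$.

*Proof.* Write $\mu(\cdot\mid x)$ as the law of $G(x,U)$, with $G$ measurable and $U$ uniform. Divide $S$ into $n$ equal boxes, draw an independent $U$ for each box, and let $g(x)=G(x,U)$ on that box.

By Chebyshev's inequality, $v\{g<\hat y\}>\delta$ with probability tending to one as $n\to\infty$. For such $g$ we have $y_g<\hat y$, so validity bounds the mean of $\varphi$ by $0.05$. A true stream for $g$ of rate 1 can be coupled to agree with the kept part of $\Xi$, unless two points share a box. That probability tends to zero. $\square$

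For the next two theorems, $f$ is tie-free. Call $\hat y$ *good* if
$$\delta-w\le F_f(\hat y)\le\delta\qquad\text{and}\qquad P_f(\ell\ge\hat y)\ge0.1,$$
where $\ell$ comes from an independent run. Let $h_j=\int_Ha_j$. Write $E_j$ for expectation given everything before iteration $j$.

**Theorem 5** If $\hat y$ is good and $h_j\ge\varepsilon$, then
$$E_j\int_H\sum_kP_j(x,k)\Delta_j(x,k)\,dx\ \ge\ \frac{\varepsilon}{200m}.$$

*Proof.* Each $\Xi_\theta$ is a $\mu_\theta$-stream for a kernel that retains the true value with probability at least $1-\rho\ge1/2$. Put $\theta_0=\varepsilon/h_j\le1$. The mass that $\mu_{\theta_0}$ places below $\hat y$ is
$$F_f(\hat y)+\theta_0\rho h_j\ge\delta-w+2w>\delta.$$
Theorem 4 gives $E_j\Phi(\Xi_{\theta_0})\le0.05$. Since $\hat y$ is good, $E_j\Phi(\Xi_0)\ge0.09$.

As $\theta$ increases, points switch one at a time. Each switch removes a true point and inserts a forged one. Its effect on $\Phi$ is at most the sum of the absolute effects of inserting these two points into the rest of the stream. Sum over the switches before $\theta_0$, and apply the Mecke formula to the process marked by indices and switch times:
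$$0.04\le2\rho T\int_0^{\theta_0}\!\!\int_H\sum_kP_j(x,k)\,E_j\big[\Delta_{\Xi_\theta}(x,y_k(\theta))+\Delta_{\Xi_\theta}(x,f(x))\big]\,dx\,d\theta .$$
Since $2\rho T=4m/\varepsilon$, the double integral is at least $\varepsilon/(100m)$.

By Theorem 3, the Cauchy–Schwarz inequality and $a_j\le1$, the terms containing $f(x)$ contribute at most
$$\theta_0\min\left\{\sqrt{h_j/T},\ \sqrt{2N}/T\right\}\le\min\left\{\sqrt{\varepsilon/T},\ \sqrt{2N}/T\right\}\le\frac\varepsilon{200m}.$$
The last inequality follows from the definition of $\varepsilon$. The forged terms therefore contribute at least $\varepsilon/(200m)$. They are nonnegative, so we may extend their integral to $0<\theta<1$. $\square$

**Theorem 6** Consider any valid procedure with budget $(N,\Lambda)$, where $\Lambda\ge2$, and any $w\in[1/\Lambda,1]$. There is an approximation method that uses at most $C\Lambda^2w\ln\Lambda$ points and has error
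$$C\min\{\Lambda w^2,\ w\sqrt N\}$$
at every tie-free $f$ at which the procedure has accuracy $w$.

*Proof.* If $w\ge\delta$ or $\varepsilon\ge1$, return the empty set. Otherwise run LSE.

*The threshold.* Apart from an abort, $\hat y$ has the law of $\ell$. Each of the events $F_f(\hat y)<\delta-w$ and $\hat y>y_f$ has probability at most $0.05$. The upper tail probability of a random variable, evaluated at an independent copy, is below $0.1$ with probability at most $0.1$. Thus $\hat y$ is good except with probability $0.21$. Condition on a good $\hat y$. Then $S\setminus H$ differs from $L_f$ by volume at most $w$.

*Points in $H$.* Let $\Psi_j=\int_H\ln(1+W_j)\ge0$, so that $\Psi_1\le\varepsilon$. The inequalities $\ln t\le t-1$ and $(1-\Delta)(1+\eta\chi)-1\le\eta\chi-\Delta$ give
$$\Psi_{j+1}-\Psi_j\le\eta\chi_jh_j-\int_H\sum_kP_j(x,k)\Delta_j(x,k)\,dx .$$
Step 3 gives $E_j\chi_j=e^{-h_j/\varepsilon}$, and $he^{-h/\varepsilon}\le\varepsilon$ for all $h\ge0$. Call iteration $j$ *heavy* if $h_j\ge\varepsilon$. By Theorem 5,
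$$E_j[\Psi_{j+1}-\Psi_j]\le\eta\varepsilon-\frac\varepsilon{200m}\mathbf 1\{j\text{ is heavy}\}.$$
Summing over $j$ and using $\eta R\ge2$, the expected number of heavy iterations is at most
$$200m(1+\eta R)\le0.003R .$$
Hence $J$ is heavy with probability at most $0.006$. If it is not heavy, then $v(\hat L\cap H)\le2h_J\le2\varepsilon$, because $a_J\ge1/2$ on $\hat L$.

*Growth of the weights.* Except with probability $0.03$, at most $R/10$ iterations are heavy. In that case $\sum_{j\le R/2}E_j\chi_j\ge0.4R/e>0.14R$. The martingale sum $\sum_{j\le R/2}(\chi_j-E_j\chi_j)$ has variance at most $R/8$, and $R>10^4$. By Chebyshev's inequality, it is below $-0.04R$ with probability less than $0.01$. Thus, except with probability $0.04$, we have $\sum_{j\le R/2}\chi_j\ge R/10$, and so
$$\prod_{j<J}(1+\eta\chi_j)\ge e^{\eta R/20}\ge e^{B/10}.\tag{3}$$

*Points outside $H$.* Fix $x\notin H$, and let $k$ be the largest index with $\zeta_k<f(x)$. The values $y_k(\theta)$ and $f(x)$ are both below $\hat y$. Almost surely, they compare in the same way with every forged value in $\Xi_\theta$, since forged values of index $k$ have switch times below $\theta$. Consequently,
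$$\Delta_j(x,k)=\Delta_{\Xi_\theta}(x,f(x))$$
unless the true stream of iteration $j$ contains a value in $(\zeta_k,f(x)]$.

Let $Z(x)$ count such values over all $R$ streams. The gap $G=F_f(f(x))-F_f(\zeta_k)$ satisfies $P(G>s)\le e^{-Ks}$. Given the pilot points, $Z(x)$ is Poisson with mean $2TRG\le KG$. It is therefore dominated by a Poisson variable whose mean is standard exponential, which gives $P(Z(x)\ge i)\le2^{-i}$.

Let $Y(x)$ be the sum of $\Delta_{\Xi_\theta}(x,f(x))$ over the $R$ iterations. We have $\ln(1-\Delta)\ge-2\Delta$ for $0\le\Delta\le1/2$, so on the event (3),
$$\ln W_J(x)\ge\frac B{10}-\ln\frac{K+1}\varepsilon-2Y(x)-Z(x).$$
Since $K+1\le C\Lambda^2B$ and $1/\varepsilon\le\Lambda$, we can fix $C_1$ so that $\ln((K+1)/\varepsilon)\le B/30$ and $2^{-B/30}\le\varepsilon$. Then $x\notin\hat L$ requires $Y(x)\ge B/60$ or $Z(x)\ge B/30$.

Theorem 3 gives $E\int Y^2\le R^2/T$ and $E\int Y\le R\sqrt{2N}/T$. Also $R\le CmB$. By Markov's inequality, the points outside $H$ that satisfy one of the two conditions have expected volume at most
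$$C\min\{m^2/T,\ m\sqrt N/T\}+\varepsilon\le C\varepsilon .$$
After increasing $C$, their volume is at most $C\varepsilon$ except with probability $0.02$.

*Sample size.* The expected number of points is at most
$$T+K+R(2T+1/\varepsilon)\le C\Lambda^2w\ln\Lambda.$$
Stop and return $\emptyset$ if 100 times this bound would be exceeded, which has probability at most $0.01$. The failure probabilities sum to $0.286<1/3$. When none of the failures occurs, $v(\hat L\triangle L_f)\le w+2\varepsilon+C\varepsilon\le C\min\{\Lambda w^2,w\sqrt N\}$. $\square$

The interval of PBnB has accuracy of order $w=v(\Sigma^U)/\sqrt N$ when its earlier decisions are correct. In that case $w\sqrt N$ is the undecided volume. Theorem 6 shows that this quantity controls the attainable level set error for every valid procedure, whether or not it maintains a partition.

The next corollary uses the link between covering numbers and learning under a fixed distribution (Benedek and Itai 1991).

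**Corollary 7** Let $\mathcal F$ be any class of tie-free functions. Valid procedures with budget $(\Lambda,\Lambda)$ can attain accuracy $o(\Lambda^{-1/2})$ on $\mathcal F$ if and only if $\{L_f:f\in\mathcal F\}$ is totally bounded in the distance $v(A\triangle A')$.

*Proof.* Suppose this accuracy is attainable. Theorem 6, applied with $\max\{w,1/\Lambda\}$, gives for every $\beta>0$ a method with error $\beta$ and some finite sample size $n$. Consider $M$ level sets at pairwise distances above $2\beta$. Given its seed and locations, the method has at most $n!$ outputs for these functions, almost surely. Each output is within $\beta$ of at most one of the sets. Thus $2M/3\le n!$, which proves total boundedness.

Conversely, take a finite $\beta$-net. Label the lowest $\lceil\delta n\rceil$ of $n$ uniform points as members of $L_f$, and choose the element of the net with the fewest disagreements. The expected number of wrong labels is $O(\sqrt n)$, uniformly in $f$. By Chebyshev's inequality and a union bound over the net, for large $n$ the chosen set is within $2\beta$ of $L_f$ with probability at least $0.99$. Apply Theorem 2 with this set maintained and its complement pruned, and let $\beta\to0$ slowly with $\Lambda$. $\square$

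Let $\gamma(\mathcal F)$ be the supremum of $t\in[0,1]$ for which approximation methods attain error $O(n^{-t})$ on $\mathcal F$. Let $\kappa(\mathcal F)$ be the supremum of $t\in[0,1]$ for which valid procedures with budget $(\Lambda,\Lambda)$ attain accuracy $O(\Lambda^{-t})$ on $\mathcal F$.

**Corollary 8** For every class of tie-free functions,
$$\frac{1+\gamma}2\ \le\ \kappa\ \le\ \frac{1+2\gamma}{2+\gamma}.\tag{4}$$
The left side is achieved by approximating the level set and then applying Theorem 2. The two sides differ by at most $5/2-\sqrt6$.

*Proof.* Repeat a method with error $\beta$ a constant number of times. With probability $0.99$, a majority of its outputs are within $\beta$ of $L_f$. Any output within $2\beta$ of a majority is then within $3\beta$ of $L_f$. Spending half the budget on this step and half on Theorem 2 proves the left inequality.

For $1/2<t<\kappa$, Theorem 6 gives error $O(\Lambda^{1-2t})$ from $O(\Lambda^{2-t}\ln\Lambda)$ points. Hence $\gamma\ge(2t-1)/(2-t)$, which rearranges to the right inequality as $t\uparrow\kappa$. That inequality is immediate if $\kappa\le1/2$.

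The difference between the two sides is $\gamma(1-\gamma)/(4+2\gamma)$. Its maximum is $5/2-\sqrt6$, at $\gamma=\sqrt6-2$. $\square$

## 4 Extremal Examples

In this section $S=[0,1)$ and $\delta=1/2$. A *pair* consists of two disjoint intervals of equal length. Its *orientation* specifies which member lies in $L_f$. Unless stated otherwise, $f(x)=-(1+x)$ on the intended level set and $f(x)=1+x$ elsewhere. We use two facts about a set $U$ made of $M$ disjoint pairs of equal size.

**Orientations are hidden.** Suppose the orientations are independent and uniform, and $n\le M/(100v(U))$. With probability at least $0.98$, at least half of the pairs contain none of $n$ uniform points. Reversing all those pairs leaves the data unchanged and moves $L_f$ by at least $v(U)/2$. Any output is therefore at distance at least $v(U)/4$ from $L_f$ with probability at least $0.49$. No method with $n$ points has error below $v(U)/4$ on the class, even if it reads exact values.

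**Balance can be certified.** This is a use of antithetic sampling (Hammersley and Morton 1956). Choose a uniform pair and a uniform point in each member. Let $p_1(y)$ be the probability that both values are at most $y$, and $p_2(y)$ the probability that both exceed $y$. For every $g$,
$$v(U\cap\{g\le y\})=\tfrac12v(U)\big(1+p_1(y)-p_2(y)\big).\tag{5}$$

Draw $N_0$ uniform points in $U$, where $N_0\le M\le cN_0^2$. Let $Q$ be the number of pairs with both members hit. Splitting the sample into two halves shows that $EQ\ge cN_0^2/M$. Increasing functions of disjoint groups of multinomial counts are nonpositively correlated (Joag-Dev and Proschan 1983), so $\operatorname{Var}Q\le EQ$. Hence $Q\ge cN_0^2/M$ with probability at least $0.99$.

Given $Q$, the completed pairs form a uniform subset. Their first points give unbiased estimates of $p_1$ and $p_2$ with variances at most $p_s/Q$. We apply Theorem 1 conditionally on $Q$, returning the whole line if $Q=0$.

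If $L_f$ contains exactly one member of each pair, then $p_1(y')=0$ and $v(U)p_2(y')\le2w$. These terms contribute at most $C(\sqrt{v(U)w/Q}+v(U)/Q)$ to (2). They therefore add
$$C\,v(U)M/N_0^2\tag{6}$$
to the accuracy.

**Theorem 9** Let $C\le N\le\Lambda$ and $C/N\le w\le1$. In each case below there is a class of tie-free functions on which a valid procedure with budget $(N,\Lambda)$ has accuracy $w$.

(a) For any prescribed $n$, the class can be chosen so that no method with $n$ points has error $c\min\{\Lambda w^2,w\sqrt N,1\}$.

(b) If $\Lambda w\le\sqrt N$, the class can be chosen so that error $cN/\Lambda$ requires at least $c\Lambda^2w$ points.

*Proof.* In both cases, fix the level set outside $U$ to occupy half of $S\setminus U$. Treat the two parts as maintained and pruned, and check them with $\lfloor N/2\rfloor$ uniform points as in Theorem 2. This adds $C/N$ to the accuracy. Let $c_0$ be a small constant.

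(a) Take $s=v(U)=c_0\min\{\Lambda w^2,w\sqrt N,1\}$ and $M\ge100n$. Leave $U$ undecided, and sample $N_1=\lfloor\min\{N,s\Lambda\}/2\rfloor\ge1$ points in it. The budget is respected, and $s/\sqrt{N_1}\le2\sqrt{c_0}\,w$. Theorem 2 gives accuracy $w$, while the orientations are hidden.

(b) Take $v(U)=N/\Lambda$, $M=\lceil c_0\Lambda Nw\rceil$ and $N_0=\lfloor N/2\rfloor$. The effort is at most $\Lambda$, and $N_0\le M\le cN_0^2$. By (6), the accuracy is $C(c_0w+1/N)\le w$. The orientations are hidden unless $n>M/(100v(U))\ge c\Lambda^2w$. $\square$

Part (a) shows that the error in Theorem 6 is optimal up to a constant. When $\Lambda w$ is at most a small constant times $\sqrt N$, that error is below $cN/\Lambda$. Part (b) then shows that the sample size is optimal up to the logarithm. Taking $\Lambda=N$ and $w=c/\sqrt N$ gives the $N^{3/2}$ separation stated in the introduction.

**Theorem 10** For every $0<\gamma<1$, each side of (4) is attained by a class with $\gamma(\mathcal F)=\gamma$.

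*Proof.* Constants in this proof may depend on $\gamma$. Divide $S$ into blocks of lengths $2^{-i}$, $i\ge1$. Divide block $i$ into cells of length $s_i=2^{-\lceil i/\gamma\rceil}$.

*The right side.* Make the two halves of each cell a pair, and allow all orientations. The first block with $ns_i\le1/100$ is hidden from $n$ points. The error is therefore at least $cn^{-\gamma}$, so $\gamma(\mathcal F)\le\gamma$.

Given a large $N$, choose $I$ with $s_I\asymp N^{-3/(2+\gamma)}$, and let $U$ be the union of the first $I$ blocks. Cut the halves of each of its cells into intervals of length $s_I/2$, and match intervals in opposite halves. This gives $M\asymp N^{3/(2+\gamma)}$ equal pairs, each with exactly one member in $L_f$.

Use $N$ points in $U$ for (5), and $N$ points in $S$ to estimate $v(\{g\le y\}\setminus U)$. The effort is at most $3N$. At $f$, the last quantity is at most $2^{-I}\asymp N^{-3\gamma/(2+\gamma)}$. Theorem 1 and (6) give accuracy
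$$C\left(M/N^2+\sqrt{2^{-I}/N}+1/N\right)=O\big(N^{-(1+2\gamma)/(2+\gamma)}\big).$$
The right side of (4) is strictly increasing in $\gamma$, so both exponents have the claimed values.

*The left side.* Scale the blocks and cells into $[0,1/4)$. On each cell set $f(x)=\pm(2+x)$ with a freely chosen sign, and set $f(x)=x$ on $[1/4,1)$. If the negative cells have total volume $b$, then $y_f=3/4-b$.

Comparison with a point of $[1/4,1)$ reveals the sign of every cell that is hit. The other cells have expected total volume at most $\sum_i2^{-i}e^{-ns_i/4}=O(n^{-\gamma})$. This determines both $b$ and $L_f$ to that order, so $\gamma(\mathcal F)\ge\gamma$.

Now take independent uniform signs, and run a valid procedure of accuracy $w<1/4$ on a true stream of rate 1. With probability at least $0.89$, it finishes with $\ell\le y_f\le\ell+w$. The first block with $Ts_i\le1/100$ has $M_i\asymp\Lambda^{1-\gamma}$ cells. With probability at least $0.98$, at least half of them are not hit.

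Given the stream and all other signs, $y_f$ is then a constant minus $s_i/4$ times a fair binomial variable with at least $M_i/2$ trials. It lies in a given interval of length $w$ with probability at most $C(1+w/s_i)/\sqrt{M_i}$. For large $\Lambda$, this forces
$$w\ge cs_i\sqrt{M_i}\asymp\Lambda^{-(1+\gamma)/2}.$$
Together with (4), this determines both exponents. $\square$

Finally, the effort bound and the restriction to comparisons are both needed. The second example below uses the secret sharing scheme of Shamir (1979).

**Theorem 11** For any $n$ and $N$, there are classes of tie-free functions on which no method with $n$ uniform points has error below $1/4$, even with exact values, although a valid interval of accuracy $C/N$ can be obtained from $2N$ points. This is possible (a) with comparisons and unrestricted effort, and (b) with uniform points and access to exact values.

*Proof.* Divide $S$ into $M=100n$ equal pairs.

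(a) Allow all orientations. Choose $N$ pairs independently and uniformly, sample both members of each, and apply (5) and Theorem 1.

(b) Choose a prime $q>3n+1$, and cut each member of each pair into $q-1$ equal parts. A point $x$ then has a pair number $i(x)$, a side $b(x)\in\{0,1\}$, and a nonzero tag $t(x)\in\mathbb F_q$.

Take polynomials $\pi_1,\dots,\pi_M$ over $\mathbb F_q$, of degree at most $n$ and with constant terms in $\{0,1\}$. Let the positive integer $r(x)$ encode the polynomial $\pi_{i(x)}$ and the vector $(\pi_i(t(x)))_{i\le M}$. Set $f(x)=\pm(r(x)+x)$, with the negative sign exactly when $b(x)=\pi_{i(x)}(0)$.

If the polynomials are uniformly random, their values at $n$ nonzero tags are independent of their constant terms. The orientations of the pairs that are not hit therefore remain hidden.

For arbitrary $g$, decode $\lfloor|g(x)|\rfloor$ as such a polynomial $\pi^x$ and a vector $V^x$, using a fixed default for invalid codes. With independent uniform $X,X'$, put
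$$A=\{x:b(x)=\pi^x(0)\},\qquad p_1=P\big(\pi^X(t(X'))\ne V^{X'}_{i(X)}\big).$$
Distinct polynomials agree on fewer than a third of the tags. For each $i$, therefore, at most one polynomial $\pi$ satisfies $\pi(t(X'))=V_i^{X'}$ with probability above $2/3$. The points $x$ that do not carry this polynomial for their pair have volume at most $3p_1$.

It follows that $A$ and its complement each have volume at most $1/2+3p_1$. Hence
$$F_g(y)\le\tfrac12+3p_1+v(\{g\le y\}\setminus A)-v(A\cap\{g>y\}).$$
The corresponding bound holds for $-g$ with the complement of $A$. All three unknown terms are estimated by sample proportions from $N$ independent copies of $(X,X')$. On the class, equality holds, and at $y'$ the first two unknown terms vanish while the last equals $w$. Theorem 1 gives accuracy $C/N$. $\square$

## 5 Conclusion

For deterministic tie-free objectives, a valid comparison-based quantile interval can beat the order statistic rate in the sampling effort only where the level set can be approximated. The link between the two tasks in PBnB is therefore shared by every such procedure. For the median, the possible exponents range between the two sides of (4), and the largest gain over approximation followed by relocation is exactly $5/2-\sqrt6$.

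Several questions remain. We have not treated noisy evaluations or the computational cost of LSE. We do not know whether the logarithm in Theorem 6 is necessary. When $\Lambda w$ is much larger than $\sqrt N$, the error in Theorem 6 is still optimal, but we have not determined the optimal sample size.
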